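\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bE}{\bar{\mathcal{E}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\val}{val}

\title{A No-Free-Lunch Theorem for Deciding Whether Tasks Can Be Pooled}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $N$ classification tasks with $n$ examples each, pooling the data has average excess risk $\Delta+O(\sqrt{d/(nN)})$, where $d$ is the VC dimension and $\Delta$ is the cost of serving all tasks with one classifier. Theory often assumes $\Delta=0$, that is, a shared optimal classifier. In practice $\Delta$ has to be inferred from the data, and the usual estimate has an error of order $\sqrt{d/n}$ that does not decrease with $N$. For a class of two classifiers, many tasks reduce this error to order $1/n$, so one might expect a similar gain in general.

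We determine, for linear classifiers in $\RR^d$, how much many tasks reveal about $\Delta$.
\begin{itemize}
\item No number of tasks improves on the exponent $1/2$. For every $\delta>0$ and all large $d$, there are two populations of tasks that generate \emph{identically distributed} data. In one, a single classifier is optimal for all but a fraction $(d/2n)^{\Omega(d)}$ of the tasks. In the other, $\Delta$ is at least of order $(d/n)^{1/2+\delta}$. It follows that choosing between two linear representations to accuracy $\epsilon$ takes nearly $d/\epsilon^2$ examples per task, however many tasks there are.
\item An \emph{exactly} shared optimum is much easier to certify. Up to powers of $\log n$, the minimax rate is $\sqrt{d/n}\,(d/L)^{3/2}$ with $L=\min\{n,d+\log N\}$. It decreases to $(d/n)^2$ as $N$ grows.
\end{itemize}
The first result links multitask inference to the approximate degree of Boolean formulas.
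\end{abstract}

\section{Introduction}\label{sec:intro}

In multitask learning, distributions $P_1,\dots,P_N$ each supply $n$ labeled examples, and one hopes that a large $N$ makes up for a small $n$. The simplest use of such data is to pool it and minimize the empirical risk. Over a class of VC dimension $d$, the excess risk of the resulting classifier $\hat h_Z$, averaged over the tasks, satisfies
\begin{equation}\label{eq:pool}
\EE\,\bE(\hat h_Z)\le \Delta+C\sqrt{\frac{d}{nN}},\qquad\text{where }\Delta\doteq\inf_{h}\bE(h).
\end{equation}
We call $\Delta$ the \emph{pooling bias}. It is also the value of personalization: the risk that could be saved by giving each task a classifier of its own.

Hanneke and Kpotufe \cite{HK22} pointed out that multitask guarantees usually contain a term in $n$ alone, and asked whether such terms are inherent. They studied tasks that share an optimal classifier, so that $\Delta=0$. They showed that, even then, a learner aiming at one particular task cannot in general find the datasets most useful to it. We take up the question that comes before theirs: can the data tell us that the tasks share an optimum, or nearly do? Without an answer, \eqref{eq:pool} cannot be evaluated. The natural estimate of $\Delta$ fits each task separately. It overfits by an amount of order $\sqrt{d/n}$, and so brings back a term in $n$ alone.

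There are good reasons to expect that many tasks would shrink this term. Averaging over tasks removes variance, so bias can be traded for variance without limit. For a class of two classifiers this lowers the error from $n^{-1/2}$ to $n^{-1}$ \cite{TKV17}. For noiseless tasks, $d+2$ examples per task suffice to select a $d$-dimensional linear representation to any accuracy \cite{ABB24}. We show that the expectation is nevertheless false for linear classifiers, and we identify what many tasks do provide.

\begin{itemize}
\item \emph{The exponent $1/2$ cannot be improved, for any $N$.} No procedure can distinguish tasks with an almost perfectly shared optimum from tasks with $\Delta$ of order $(d/n)^{1/2+\delta}$ (Theorem~\ref{thm:nfl}, our main result). Hence every valid data-dependent bound on the average excess risk is that large on some instance with negligible pooling bias (Corollary~\ref{cor:bounds}).

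\item \emph{Choosing an inductive bias takes nearly as many examples per task as solving each task.} In Baxter's model \cite{Bax00}, the classical requirement of order $d/\epsilon^2$ examples per task is optimal up to an arbitrarily small power of $\epsilon$. This holds even with two candidate representations and unlimited tasks (Corollary~\ref{cor:meta}).

\item \emph{An exactly shared optimum can be certified at a much faster rate.} We find this rate for all $N$, up to powers of $\log n$ (Theorem~\ref{thm:test}). It stays at $\sqrt{d/n}$ until $\log N$ reaches $d$, and then decreases to $(d/n)^2$.
\end{itemize}
Thus, with unlimited tasks, the assumption of \cite{HK22} can be checked to accuracy about $n^{-2}$. If $d$ is large and we must tolerate a violation as small as $n^{-100}$, the accuracy deteriorates to nearly $n^{-1/2}$.

\subsection*{Background and Related Work}

Multi-source bounds in terms of a discrepancy between tasks go back to \cite{CKW08,BBC10}, and bounds for learning a shared representation to \cite{Bax00,MPR16}. When a separate classifier must be fitted from $n$ examples, a term in $n$ alone is clearly needed. No such reason applies when the output is a single number or a single representation, and \cite{ABB24} shows that the term can then disappear in the noiseless case. The impossibility theorem of \cite{HK22} was extended to arbitrarily large $n$ by Hanneke and Xu \cite{HX26}. Chakraborty and Maity \cite{CM26} study the cost of adaptation in parametric transfer. These lower bounds concern the risk on a designated target. Ours concern a population average, for which more tasks would seem to be exactly what is needed.

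For a single task, estimating or testing the best risk in a class is studied in \cite{KV18,BFH21}. Lower bounds on the single-task sample size leave open what repetition over tasks can achieve. Monteiro Paes et al.\ \cite{MLUC22} prove limits on testing whether a given personalized model helps every group. Haghifam et al.\ \cite{HPB26} ask how parties can decide privately whether one classifier fits their combined data. The statistical work closest to ours estimates a population of coin biases from $n$ tosses per coin \cite{TKV17,VKVK19}, which corresponds to two classifiers. It rests on the duality between polynomial approximation and moment matching \cite{LNS99,CL11,WY19}, also used for tests of positivity in \cite{JN02}. Theorem~\ref{thm:test} combines that method with sample compression \cite{LW86} and with sparse parity systems of the kind used in \cite{Gri01}.

Theorem~\ref{thm:nfl} needs tools from complexity theory, where exact moment matching is the dual form of a lower bound on approximate degree \cite{BIVW16}. Bun and Thaler \cite{BT17} proved nearly linear degree bounds for constant-depth circuits by a recursive amplification. Sherstov \cite{She22} obtained such bounds for DNF formulas of constant width. We need formulas of a special shape, which express that a table contains one fixed pattern. We derive them in Proposition~\ref{prop:amplify} by a version of the Bun--Thaler recursion. Its ingredients are due to \cite{Spa08,RS10,Amb05}, and the resulting degree bound for DNF formulas is Sherstov's. Our encoding of tables by linear classifiers uses a discrete form of Barron's Fourier representation \cite{Bar93}.

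\paragraph{Paper Outline.} Sections~\ref{sec:basic} and~\ref{sec:setting} give definitions, and Section~\ref{sec:overview} states and discusses the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds for an exactly shared optimum. Section~\ref{sec:nfl} proves the main theorem, reusing the construction of Section~\ref{sec:lower}.

\section{Basic Classification Concepts}\label{sec:basic}

A \emph{task} is a distribution $P$ on $\RR^d\times\{-1,1\}$. Throughout, $\Hyp$ is the class of linear classifiers $h_w(x)\doteq\sign\langle w,x\rangle$, $w\in\RR^d$, with $\sign 0\doteq1$. Its VC dimension is $d$.

\begin{definition}
The {\bf risk} of $h$ is $R_P(h)\doteq P(h(X)\ne Y)$, and its {\bf excess risk} is $\E_P(h)\doteq R_P(h)-\inf_{h'\in\Hyp}R_P(h')$. Its {\bf correlation} is $\EE_P[Yh(X)]=1-2R_P(h)$. We write $\hat R_S$ for the empirical risk on a sample $S$.
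\end{definition}

We use two classical facts. First, for a sample $S$ of independent examples,
\begin{equation}\label{eq:vc}
\EE\sup_{h\in\Hyp}\big|\hat R_S(h)-\EE\hat R_S(h)\big|\le C\sqrt{d/|S|}
\end{equation}
(see \cite{BLM13}). Second, fix $h\in\Hyp$ and $\iota\in(0,1)$, and draw at least $C(d/\iota)\log(2/\iota)$ independent points from $P$. With probability at least $1/2$, every $g\in\Hyp$ that agrees with $h$ on these points has $P(g\ne h)\le\iota$ \cite{BEHW89}.

\section{Multitask Setting}\label{sec:setting}

\subsection{The Cost of Pooling}

A procedure, possibly randomized, observes $Z=(Z_1,\dots,Z_N)\sim\Pi\doteq\prod_{t=1}^NP_t^n$. The tasks $P_t$ are arbitrary and unknown.

\begin{definition}
The {\bf average excess risk} is $\bE(h)\doteq\frac1N\sum_t\E_{P_t}(h)$, and the {\bf pooling bias} is $\Delta=\Delta(\Pi)\doteq\inf_{h\in\Hyp}\bE(h)$. A {\bf shared optimum} is an $h^*\in\Hyp$ with $\bE(h^*)=0$.
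\end{definition}

The existence of a shared optimum is assumption (A1) of \cite{HK22}. The plug-in estimate of $\bE(h)$ is $\hat\E(h)\doteq\frac1N\sum_t\big(\hat R_{Z_t}(h)-\min_{h'}\hat R_{Z_t}(h')\big)$. By \eqref{eq:vc} and Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:plugin}
\sup_{h\in\Hyp}|\hat\E(h)-\bE(h)|\le C\sqrt{d/n}.
\end{equation}
In particular, $\min_h\hat\E(h)$ estimates $\Delta$ to this accuracy. This is the baseline for all our results.

\subsection{Additional Notation}

A \emph{prior} is a distribution over $\Pi$. The law of $Z$ under a prior is obtained by drawing $\Pi$ and then $Z\sim\Pi$. We write $\Zq\doteq\{0,\dots,q-1\}$, regarded as a set of integers. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line, and they are universal unless stated otherwise.

\section{Results Overview}\label{sec:overview}

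\subsection{Minimax Rates for Certifying a Shared Optimum}

Define
\[
L\doteq\min\{n,\,d+\log N\},\qquad \psi_{N,n}\doteq\sqrt{\frac dn}\,\Big(\frac dL\Big)^{3/2}.
\]

\begin{theorem}[Minimax rate]\label{thm:test}
Let $n\ge d\ge9$ and $N\ge2$.
\begin{itemize}
\item There is a data-dependent function $U:\Hyp\to\RR$ such that, for every $\Pi$, with probability at least $0.99$,
\[
\bE(h)\le U(h)\ \text{ for all }h\in\Hyp,\qquad\text{and}\qquad U(h^*)\le C\psi_{N,n}\log^4n\ \text{ for every shared optimum }h^*.
\]
\item Every test either rejects some $\Pi$ that has a shared optimum with probability at least $0.49$, or accepts some $\Pi$ with $\Delta\ge c\,\psi_{N,n}$ with probability at least $0.49$.
\end{itemize}
\end{theorem}

Thresholding $\inf_hU(h)$ gives a test that matches the lower bound up to $\log^4n$. Minimizing $U$ gives a classifier together with a certificate of its quality, and the certificate is valid whether or not the tasks share an optimum. The next result shows that some of the gain survives a very small violation.

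\begin{proposition}[Very small tolerance]\label{prop:tol}
Let $n\ge d\ge9$. For $N$ sufficiently large, some test distinguishes $\Delta\le n^{-Cd}$ from $\Delta\ge Cd\log (n)/n$ with error probability at most $0.01$.
\end{proposition}

\subsection{Impossibility of Measuring the Cost of Pooling}

Our main result is that the gain disappears once the tolerance is somewhat larger.

\begin{theorem}[No free lunch]\label{thm:nfl}
For every $\delta>0$ there are $c>0$ and $d_0\ge1/c$ such that the following holds. Let $n\ge d\ge d_0$ and $\tau\doteq(d/2n)^{cd}$. There is a number
\[
\epsilon\ge c\,(d/n)^{1/2+\delta}
\]
such that, for {\bf every} $N\ge2$, there are two priors under which $Z$ has exactly the same law, and:
\begin{itemize}
\item under the first, with probability at least $0.99$, one classifier is optimal for all but at most $\tau N$ tasks, and $\Delta\le\tau\epsilon$;
\item under the second, with probability at least $0.99$, $\Delta\ge\epsilon$.
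\end{itemize}
\end{theorem}

The exponent $1/2$ is best possible by \eqref{eq:plugin}. For $n\ge d^2$ the tolerance $\tau$ is $n^{-\Theta(d)}$, and by Proposition~\ref{prop:tol} this too is best possible, up to the constant in the exponent. In the two corollaries, $\delta,d,n,\tau,\epsilon$ are as in the theorem and $N\ge2$ is arbitrary.

\begin{corollary}[Estimates and empirical bounds]\label{cor:bounds}
(i) For every estimator $\hat\Delta$ there is a $\Pi$ with $\PP_\Pi(|\hat\Delta-\Delta|\ge\epsilon/4)\ge0.49$.
(ii) Suppose $\hat h\in\Hyp$ and $\hat U\in\RR$ are computed from $Z$, and $\PP_\Pi(\bE(\hat h)\le\hat U)\ge0.9$ for every $\Pi$. Then there is a $\Pi$ with $\Delta\le\tau\epsilon$ and $\PP_\Pi(\hat U\ge\epsilon)\ge0.88$.
\end{corollary}

On the instance in (ii), pooling has excess risk close to zero for large $N$, by \eqref{eq:pool}. No valid data-dependent bound can report this.

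For the second corollary, tasks on $\RR^{2d}\times\{-1,1\}$ are drawn independently from an unknown \emph{environment}. The quality of a representation $\phi:\RR^{2d}\to\RR^d$ is
\[
\mathcal R(\phi)\doteq\EE_P\inf_{h\in\Hyp}P\big(h(\phi(X))\ne Y\big),
\]
as in \cite{Bax00,ABB24}. Let $\phi_1,\phi_2$ be the projections onto the first and the last $d$ coordinates.

\begin{corollary}[Learning an inductive bias]\label{cor:meta}
For every rule that selects $\hat\phi\in\{\phi_1,\phi_2\}$ from $N$ tasks with $n$ examples each, there is an environment in which, with probability at least $1/2$,
\[
\mathcal R(\hat\phi)-\min\{\mathcal R(\phi_1),\mathcal R(\phi_2)\}\ge\epsilon .
\]
\end{corollary}

Comparing training errors achieves $O(\sqrt{d/n}+N^{-1/2})$, so that rule is nearly optimal for large $N$.

The proof of Theorem~\ref{thm:nfl} has two main ideas. A task hides $D$ bits, and to conceal them from $n$ examples we need $D\ge n$. If each bit occupied its own part of the sample space, it would move the risk by only $1/D$. We instead superpose the bits through a Fourier expansion, so that each moves the risk of some classifier by almost $D^{-1/2}$. A linear classifier of fixed dimension can then read only a fixed number of bits. The second idea is therefore a property of the bits that is witnessed by a fixed number of them, yet leaves no trace in the joint law of any $D^{1-\delta}$ of them. Minimizing the risk performs the search for a witness.

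\begin{remark}[Scope]
The lower bounds are worst case over the marginal distributions, as are the upper bounds they match. We do not know the exact exponent in each fixed dimension: Theorem~\ref{thm:nfl} shows that it tends to $1/2$ as $d$ grows. The certificate of Theorem~\ref{thm:test} is not claimed to be efficiently computable.
\end{remark}

\section{Lower Bound Analysis}\label{sec:lower}

\subsection{Encoding Constraint Systems as Tasks}

Consider $V$ variables with values in $\Zq$, where $q\ge2$, and \emph{scopes} $S_1,\dots,S_J$, each a list of $r$ variables (repetitions allowed). Given \emph{tables} $F_j:\Zq^r\to[-1,1]$, define
\[
\val_F(u)\doteq\frac1J\sum_{j=1}^JF_j(u_{S_j}),\qquad M(F)\doteq\max_{u\in\Zq^V}\val_F(u).
\]

\begin{lemma}[Encoding]\label{lem:encode}
Let $\kappa\doteq(24r^2q^{r/2+3})^{-1}$. There are tasks $P_F$ on a fixed finite subset of $\RR^{V+1}\times\{-1,1\}$, and a number $R_0\in[1/12,1/6]$, with the following properties.
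\begin{enumerate}
\item[(i)] $R_{P_F}(h_{(1,u)})=R_0-\kappa\val_F(u)$ for all $u\in\Zq^V$.
\item[(ii)] For every $w$ there is a $u\in\Zq^V$ such that $R_{P_F}(h_w)\ge R_{P_F}(h_{(1,u)})$ for all $F$.
\item[(iii)] The probability of each example is a polynomial of degree at most $2$ in the entries of $F$.
\item[(iv)] Writing $P_{\bf 0}$ for the task with zero tables, $|dP_F/dP_{\bf 0}-1|\le C_{q,r}\max_j\|F_j\|_\infty$, where $C_{q,r}$ depends only on $q$ and $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first consider classifiers $h_{(1,v)}$ with $v\in\RR^V$. A \emph{slab} is a set $\{v:\langle a,v\rangle-b\in[-\iota,\iota)\}$. Its \emph{positive task} is uniform on the two examples $((-b+\iota,a),+1)$ and $((-b-\iota,a),-1)$. Under this task the correlation of $h_{(1,v)}$ is the indicator that $v$ lies in the slab. The \emph{negative task} has the labels reversed, and hence the opposite correlation.

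Fix $j$ and expand $F_j(z)=\sum_{a\in\Zq^r}\hat F_j(a)e^{2\pi i\langle a,z\rangle/q}$. By Parseval's identity, $\sum_a|\hat F_j(a)|^2\le\|F_j\|_\infty^2\le1$. For integers $0\le b<rq^2$, let $c_{a,b}$ be the real part of $\hat F_j(a)e^{2\pi ib/q}$. It is linear in $F_j$, and
\[
F_j(z)=\sum_{a,b}c_{a,b}\ind{\langle a,z\rangle=b},\qquad z\in\Zq^r .
\]
Put $\lambda\doteq q^{-r/2}$ and $\Lambda\doteq2rq^{r/2+2}$. Let $Q_j$ be the mixture that, for each $(a,b)$, gives weights
\[
\frac{(\lambda+c_{a,b})^2}{4\lambda\Lambda}\qquad\text{and}\qquad\frac{(\lambda-c_{a,b})^2}{4\lambda\Lambda}
\]
to the positive and negative tasks of the slab $\langle a,v_{S_j}\rangle-b\in[-\frac12,\frac12)$. These weights sum to $\sum_{a,b}(\lambda^2+c_{a,b}^2)/(2\lambda\Lambda)\le1/2$. Put the remaining mass at the origin, with a uniformly random label. All correlations under $Q_j$ then lie in $[-\frac12,\frac12]$.

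Let $\iota\doteq1/(4rq)$. Say that a coordinate $v_i$ is \emph{near} $b\in\Zq$ if $v_i-b\in[-\iota,\iota)$. Let $u_i$ be this $b$ if one exists, and $u_i\doteq0$ otherwise. If every coordinate in $S_j$ is near some value, then $|\langle a,v_{S_j}-u_{S_j}\rangle|\le1/4$ for all $a$. The two weights above differ by $c_{a,b}/\Lambda$, so in this case the correlation of $h_{(1,v)}$ under $Q_j$ is $F_j(u_{S_j})/\Lambda$.

Let $G_j$ be the uniform mixture of the positive tasks of the $rq$ slabs $v_i-b\in[-\iota,\iota)$, for $i$ in $S_j$ and $b\in\Zq$. The correlation under $G_j$ is $1/(rq)$ times the number of positions of $S_j$ whose coordinate is near some value. With $\theta\doteq1/(2rq)$ and $e_0\doteq(1,0,\dots,0)$, define
\[
P_F\doteq\frac23\,\delta_{(-e_0,-1)}+\frac1{3J}\sum_{j=1}^J\big((1-\theta)G_j+\theta Q_j\big).
\]
Then (i) holds with $R_0=(1-(1-\theta)/q)/6$ and $\kappa=\theta/(6\Lambda)$. Claims (iii) and (iv) hold for each mixture weight, and hence for $P_F$.

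For (ii), if the first coordinate of $w$ is not positive, then $h_w$ has risk at least $2/3$, and any $u$ will do. Otherwise rescale $w$ to $(1,v)$ and take $u$ as above. If every coordinate in $S_j$ is near some value, passing from $v$ to $u$ does not change the correlation under the $j$th component. If not, the part $(1-\theta)G_j$ gains at least $(1-\theta)/(rq)\ge\theta$, while the part $\theta Q_j$ loses at most $\theta$.
\end{proof}

When $V+1\le d$, we regard $P_F$ as a task on $\RR^d$ by appending zero coordinates.

\subsection{Two Pairs of Indistinguishable Distributions}

The first pair is a variant of \v{S}palek's dual polynomial for OR \cite{Spa08}.

\begin{lemma}[Zero against nonzero]\label{lem:gadget}
For integers $a\ge2$ and $m\ge1$, there are distributions $\nu_0,\nu_1$ on $\{0,1,\dots,2am^2\}$ that have the same first $m$ moments and mean at most $C$, and that satisfy $\nu_0(0)\ge1-C/a$ and $\nu_1(0)=0$.
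\end{lemma}

\begin{proof}
Let $I\doteq\{2\}\cup\{1,4,\dots,m^2\}$, and take as nodes $0$, $1$ and $a\ell$ for $\ell\in I$. Let $\omega(x)$ be proportional to $1/\prod_{y\ne x}(x-y)$, with the product over the other nodes, and scale it so that $\omega(0)=1$. These are divided-difference weights on $m+3$ nodes, so $\sum_x\omega(x)p(x)=0$ whenever $\deg p\le m$. Moreover,
\[
|\omega(a\ell)|=\frac1{a\ell-1}\prod_{\ell'\in I\setminus\{\ell\}}\frac{\ell'}{|\ell-\ell'|}\le\frac{C}{a\ell^2}.
\]
Indeed, for $\ell=j^2$ the factors indexed by squares multiply to $2(m!)^2/((m-j)!(m+j)!)\le2$, and the remaining factor is $2/|j^2-2|\le4/\ell$. For $\ell=2$ the product is at most $\prod_{j\ge2}(1-2/j^2)^{-1}<\infty$.

The positive and negative parts of $\omega$ have equal mass, and this mass lies in $[1,1+C/a]$. Normalize them to obtain $\nu_0$ and $\nu_1$. Since $\omega(1)<0$, the common mean is at most $\sum_{\ell\in I}a\ell|\omega(a\ell)|\le C$.
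\end{proof}

The second pair supplies the dependence on $d$. Put $c_0\doteq10^{-5}$.

\begin{lemma}[A sparse code and a distant coset]\label{lem:code}
For every $K\ge1$ there is a $6K\times K$ matrix over $\mathbb F_2$, each of whose rows is a sum of three standard basis vectors, with the following property. Its image $\mathcal C_1$ has a coset $\mathcal C_0$ such that:
\begin{enumerate}
\item[(i)] any at most $c_0K$ coordinates of a uniform element of $\mathcal C_0$, or of $\mathcal C_1$, are independent uniform bits;
\item[(ii)] each element of $\mathcal C_0$ differs from each element of $\mathcal C_1$ in at least a quarter of the coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all the basis vectors independently and uniformly. If $j$ given rows sum to zero, their $3j$ basis vectors can be split into equal pairs. This has probability at most $(3j/K)^{3j/2}$. Since
\[
\sum_{1\le j\le c_0K}(6eK/j)^j(3j/K)^{3j/2}\le\sum_{j\ge1}(85\sqrt{c_0})^j<1,
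\]
there is a matrix in which any at most $c_0K$ rows are linearly independent. This gives (i) for every coset. By Hoeffding's inequality, a uniform vector is within relative distance $1/4$ of $\mathcal C_1$ with probability at most $2^Ke^{-6K/8}<1$. This gives (ii).
\end{proof}

\paragraph{Construction.}
Both lower bounds follow one template. The variables are a \emph{switch} $u_*$, \emph{code variables} $u_1,\dots,u_K$, and some \emph{local variables} for each of $6K$ \emph{blocks}. Let $\sigma_i(u)$ be the sum modulo $2$ of the three code variables named by row $i$ of the matrix. As $u$ varies, the vector $\sigma(u)$ ranges over $\mathcal C_1$.

A \emph{random task of type} $b\in\{0,1\}$ is generated as follows. Draw $s$ uniformly from $\mathcal C_b$. For each block $i$ and each $\sigma\in\{0,1\}$, independently draw a real vector $O_{i,\sigma}$. It has a \emph{matching law} if $\sigma=s_i$, and a \emph{mismatching law} otherwise. The task is $P_F$, where the entries of $F$ are fixed affine functions of these vectors. Every scope contains $u_*$, and every table vanishes when $u_*=0$.

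Under \emph{prior} $b$, the first $\lfloor N/2\rfloor$ tasks are independent random tasks of type $b$, with tables $F^{(t)}$. In each remaining task, every table equals $-\ind{u_*\ne0}$.

\begin{proposition}\label{prop:template}
(i) Under either prior, $\Delta=\frac\kappa N\sum_{t\le N/2}M(F^{(t)})$. The classifier $h_{e_0}$ is optimal for every task except the random tasks with $M(F^{(t)})>0$.

(ii) Suppose the matching and mismatching laws have the same moments of degree less than $D$. Then every polynomial of degree less than $c_0KD$ in the entries of $F$ has the same expectation for both types.
\end{proposition}

\begin{proof}
(i) By Lemma~\ref{lem:encode}, the risk of each task and the average risk are minimized by classifiers $h_{(1,u)}$ with $u\in\Zq^V$. If $u_*=0$, every task has value $0$. If $u_*\ne0$, at least half of the tasks have value $-1$ and the others have value at most $1$. So $u=0$ minimizes the average risk, and its excess risk on $P_F$ is $\kappa M(F)$.

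(ii) Consider a monomial of degree less than $c_0KD$ in the vectors $O_{i,\sigma}$. Given $s$, its expectation factors over these vectors. A factor can depend on $s_i$ only if it has degree at least $D$. The conditional expectation is therefore a function of fewer than $c_0K$ coordinates of $s$, and Lemma~\ref{lem:code}(i) applies.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:test}}

Take $q=2$, $r=5$ and $K\doteq\lfloor(d-2)/7\rfloor$, with one local variable $v_i$ per block. Apply Lemma~\ref{lem:gadget} with $m\doteq\lceil2L/(c_0K)\rceil\le CL/d$ and with a constant $a$ large enough that $\nu_0(0)\ge1-1/1600$. The matching law is $\nu_0$ and the mismatching law is $\nu_1$. Put $A\doteq c_1\sqrt{L/n}$, where $c_1\le1$ is a small constant. Block $i$ has the single table
\[
F_i\doteq\ind{u_*\ne0}\,\frac{A}{2am^2}\Big(\frac18-v_iO_{i,\sigma_i(u)}-(1-v_i)\Big),
\]
which satisfies $\|F_i\|_\infty\le A$. After maximizing over $v_i$, the bracket equals $\frac18-\ind{O_{i,\sigma_i(u)}\ne0}$.

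For type $0$, every $u$ has $\sigma_i(u)\ne s_i$ in at least a quarter of the blocks, and in those blocks $O_{i,\sigma_i(u)}\ne0$. Hence $M(F)=0$ always, and every $\Pi$ in the support of prior $0$ has a shared optimum.

For type $1$, choose $u$ with $\sigma(u)=s$. Then $M(F)\ge\frac A{2am^2}(\frac18-f)$, where $f$ is the fraction of blocks with $O_{i,s_i}\ne0$. By Markov's inequality, the average of $f$ over the random tasks is at most $1/16$ with probability at least $0.99$. On this event, Proposition~\ref{prop:template}(i) gives
\[
\Delta\ge\frac{\kappa A}{96am^2}\ge c\sqrt{\frac Ln}\,\frac{d^2}{L^2}=c\,\psi_{N,n}.
\]

It remains to compare the laws of the data. Write $dP_F/dP_{\bf 0}=1+g_F$. Then $|g_F|\le CA$, and $g_F$ has mean zero under $P_{\bf 0}$. Relative to $P_{\bf 0}^n$, the densities of a dataset $(z_1,\dots,z_n)$ under the two types differ by $\sum_{S\subseteq\{1,\dots,n\}}\varphi_S$, where
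\[
\varphi_S\doteq\EE_{\text{type }1}\prod_{i\in S}g_F(z_i)-\EE_{\text{type }0}\prod_{i\in S}g_F(z_i).
\]
These functions are orthogonal in $L^2(P_{\bf 0}^n)$, and $|\varphi_S|\le2(CA)^{|S|}$. By Lemma~\ref{lem:encode}(iii) and Proposition~\ref{prop:template}(ii) with $D=m+1$, they vanish for $|S|\le L$. For small enough $c_1$, the total variation distance between the two laws is thus at most
\[
\Big(\sum_{L<j\le n}\binom nj(CA)^{2j}\Big)^{1/2}\le\Big(\sum_{L<j\le n}e^{-2j}\Big)^{1/2}.
\]
This is $0$ if $L=n$, and at most $2e^{-d}/N$ otherwise. So the laws of $Z$ under the two priors are within $2e^{-9}<0.001$ of each other. The two worst-case error probabilities of any test therefore sum to at least $0.989$. \qed

\section{Upper Bound Analysis}\label{sec:upper}

Each task will propose a rival to the classifier being certified. The rival needs to be good only with exponentially small probability, because a polynomial will amplify any advantage it has.

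\begin{lemma}[Guessing a near-optimal classifier]\label{lem:guess}
Let $n\ge d\ge9$. There is a randomized rule that uses $d$ examples from an arbitrary task $P$ and returns $g\in\Hyp$ with
\[
\PP\big(\E_P(g)\le n^{-2}\big)\ge\pi_0\doteq n^{-C_0d},
\]
where $C_0$ is a universal constant.
\end{lemma}

\begin{proof}
Mark each of the $d$ points as positive, negative or omitted, uniformly at random. Return $h_w$ for the $w$ of least norm with $\langle w,x\rangle\ge0$ at the positive points and $\langle w,x\rangle\le-1$ at the negative points. Use $w=0$ if this system is infeasible.

For the analysis, fix $h\in\Hyp$ with $\E_P(h)\le n^{-2}/2$. Draw $T\doteq\lceil Cdn^2\log n\rceil$ points and label them by $h$. With probability at least $1/2$, every consistent linear classifier has excess risk at most $n^{-2}$. The least-norm solution for all $T$ points is a conic combination of the normals of active constraints. By Carath\'eodory's theorem, $d$ of these suffice, and the same vector is then the least-norm solution for those constraints alone. Thus the rule succeeds for some $d$ of the points and some marking. A union bound gives $\binom Td3^d\,\PP(\E_P(g)\le n^{-2})\ge1/2$.
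\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:test}]
Let $m\doteq\lfloor\min\{n/6,\ \log N/(8\log n)\}\rfloor$, and let $C_1$ be a large constant. If $m<C_1d\log n$, then $L\le Cd\log^2n$. In this case $U(h)\doteq\hat\E(h)+C\sqrt{d/n}$ works, by \eqref{eq:plugin}. Assume from now on that $m\ge C_1d\log n$, which implies $m\ge cL/\log n$. Put
\[
n_0\doteq\lfloor n/3\rfloor,\qquad A\doteq8\sqrt{m/n_0},\qquad\eta\doteq A\Big(\frac{C_1d\log n}{m}\Big)^2 .
\]
Then $n^{-2}\le\eta\le A$ and $\eta\le C\psi_{N,n}\log^4n$. Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$, and write
\[
p(\theta)\doteq\mathcal T_m(1+2\theta/A)^2=\frac14\Big(\frac4A\Big)^{2m}\prod_{j=1}^{2m}(\theta-\theta_j),\qquad\theta_j\in[-A,0].
\]

\emph{The statistic.} In task $t$, use $d$ examples to draw $g$ as in Lemma~\ref{lem:guess}. For $h\in\Hyp$, each remaining example gives $W\doteq\ind{h(X)\ne Y}-\ind{g(X)\ne Y}$. Given $g$, these variables are independent, with mean $\theta=\E_{P_t}(h)-\E_{P_t}(g)$. Let $\bar W$ be the average of $n_0$ of them, and let $W_1,\dots,W_{2m}$ be $2m$ others. Define
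\[
\Phi_t(h)\doteq\ind{\bar W\ge-A/2}\cdot\frac14\Big(\frac4A\Big)^{2m}\prod_{j=1}^{2m}(W_j-\theta_j).
\]
Then $|\Phi_t(h)|\le(4+4/A)^{2m}\le n^{2m}\le N^{1/4}$, and $\EE[\Phi_t(h)\mid g]=\PP(\bar W\ge-A/2\mid g)\,p(\theta)\ge0$.

\emph{The mean is small at an optimum.} For $\theta\in[-A,0]$ we have $p(\theta)\le1$. For $\theta=-xA$ with $x>1$ we have $p(\theta)\le(4x)^{2m}\le e^{8mx^2}$, while Hoeffding's inequality gives $\PP(\bar W\ge-A/2\mid g)\le e^{-n_0\theta^2/8}=e^{-8mx^2}$. Therefore
\begin{equation}\label{eq:complete}
\E_{P_t}(h)=0\quad\Longrightarrow\quad\EE\Phi_t(h)\le1 .
\end{equation}

\emph{The mean is large away from an optimum.} For $\theta\ge0$ we have $\PP(\bar W\ge-A/2\mid g)\ge1/2$. For $x\in[0,1]$ we have $\mathcal T_m(1+2x)\ge\frac12e^{m\sqrt x}$. Hence $p(\eta)\ge\frac14n^{2C_1d}\ge1+4/\pi_0$ when $C_1$ is large. Since $p$ is convex on $[0,\infty)$ and $p(0)=1$, it follows that $p(\theta)\ge4\theta/(\pi_0\eta)$ for $\theta\ge\eta$.

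Suppose $\E_{P_t}(h)\ge2\eta$. With probability at least $\pi_0$ we have $\theta\ge\E_{P_t}(h)/2\ge\eta$, so $\EE\Phi_t(h)\ge\E_{P_t}(h)/\eta$. Thus, for every $h$,
\begin{equation}\label{eq:sound}
\E_{P_t}(h)\le\eta\,\big(2+\EE\Phi_t(h)\big).
\end{equation}

\emph{Uniform concentration.} The processes $\Phi_1,\dots,\Phi_N$ are independent, and they depend on $h$ only through its values at the $Nn$ sample points. Symmetrization, Sauer's lemma and the maximal inequality for finitely many Rademacher sums give
\[
\EE\sup_{h\in\Hyp}\Big|\frac1N\sum_t\big(\Phi_t(h)-\EE\Phi_t(h)\big)\Big|\le CN^{1/4}\sqrt{\frac{d\log(Nn)}N}\le0.01 .
\]
The last step uses $N\ge n^{8m}$. So with probability at least $0.99$ the supremum is at most $1$. Define $U(h)\doteq\eta\big(3+\frac1N\sum_t\Phi_t(h)\big)$. On this event, $\bE(h)\le U(h)$ for all $h$ by \eqref{eq:sound}, and $U(h^*)\le5\eta$ by \eqref{eq:complete}.
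\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tol}]
Let $\eta\doteq C_2d\log(n)/n$ for a large constant $C_2$, and let $\zeta\doteq\pi_0\eta/16$. We may assume $\eta\le1/4$, since $\Delta\le1$. There is a polynomial $p:[-1,1]\to[0,1]$ of degree at most $C\log(1/\zeta)/\eta\le n/2$ with $p\le\zeta$ on $[-1,\eta]$ and $p\ge1/2$ on $[2\eta,1]$. This is the standard approximation of a step function; see \cite{DGJ10}.

Draw $g$ as before. Let $\Phi_t(h)$ be the unbiased estimate of $p(\theta)$ that replaces each power $\theta^j$ by $W_1\cdots W_j$. Then
\[
\frac{\pi_0}2\ind{\E_{P_t}(h)\ge3\eta}\le\EE\Phi_t(h)\le\zeta+\frac{\E_{P_t}(h)}\eta .
\]
If $\Delta<\zeta\eta$, some $h$ has $\frac1N\sum_t\EE\Phi_t(h)\le2\zeta$. If $\Delta\ge4\eta$, every $h$ has excess risk at least $3\eta$ on at least a fraction $\eta$ of the tasks, so this average is at least $8\zeta$. The statistics are bounded independently of $N$, so their averages concentrate uniformly as above. For large $N$, comparing $\inf_h\frac1N\sum_t\Phi_t(h)$ with $5\zeta$ separates the two cases.
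\end{proof}

\section{Impossibility of Measuring the Cost of Pooling}\label{sec:nfl}

\subsection{Patterns That Leave No Local Trace}

\begin{definition}
A {\bf pattern} of arity $k$ is a finite nonempty list of \emph{atoms}. Each atom is a $k$-tuple of variables and nonnegative integer constants. For $q$ larger than all the constants, a table $B:\Zq^k\to\{0,1\}$ {\bf contains} the pattern if some assignment of the variables in $\Zq$ makes $B$ equal to $1$ at every atom.

For $1\le\gamma\le k$, the pair $(k,\gamma)$ is {\bf achievable} if there is a pattern of arity $k$ such that, for all large $q$, there are laws $\mu_0,\mu_1$ on tables with these two properties:
\begin{enumerate}
\item[(a)] any set of fewer than $q^{k-\gamma}$ entries has the same joint law under $\mu_0$ and $\mu_1$;
\item[(b)] the table contains the pattern with probability $O(1/q)$ under $\mu_0$, and $1-O(1/q)$ under $\mu_1$.
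\end{enumerate}
The pattern and the constants in $O(\cdot)$ may depend on $k$ and $\gamma$, but not on $q$.
\end{definition}

\begin{proposition}[Amplification]\label{prop:amplify}
If $(k,\gamma)$ is achievable, then so is $(k+3,(2\gamma+10)/3)$. Consequently, $(k,11)$ is achievable for arbitrarily large $k$.
\end{proposition}

\paragraph{Proof Strategy.} We replace each bit by counts from Lemma~\ref{lem:gadget}, which multiplies the number of matched moments by about $m$. The counts have bounded mean, so they can be written out as a list not much longer than the original table. The list becomes the new table. The rare event that the list overflows must be removed without disturbing any moment.

\begin{proof}
Let $D\doteq q^{k-\gamma}$, $m\doteq\lfloor q^{(\gamma-1)/3}\rfloor$ and $D'\doteq Dq^{(\gamma-1)/3}$. Then
\begin{equation}\label{eq:params}
1\le D'\le D(m+1),\qquad qD'\le q^k/m^2,\qquad D'=q^{(k+3)-(2\gamma+10)/3}.
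\end{equation}

\emph{Step 1: from bits to counts.} Take $\nu_0,\nu_1$ from Lemma~\ref{lem:gadget} with $a=q$. Given $B\sim\mu_b$, draw independent counts $\xi_{v,\ell}\sim\nu_{B(v)}$ for $v\in\Zq^k$ and $\ell\in\{0,\dots,k\}$. Let $\rho_b$ be the law of $\xi$. Define the decoded table
\[
B_\xi(v)\doteq\ind{\xi_{v,\ell}\ge1\text{ for all }\ell}.
\]
Ones of $B$ are always decoded correctly, so $\PP(B_\xi\ne B)\le q^k(C/q)^{k+1}=O(1/q)$.

A monomial in $\xi$ of degree less than $D'$ has degree above $m$ in fewer than $D$ counts. Its conditional expectation given $B$ therefore depends on fewer than $D$ entries of $B$. By (a), $\rho_0$ and $\rho_1$ have the same moments of degree less than $D'$.

\emph{Step 2: bounding the total.} Let $|\xi|$ be the sum of the counts, and let $\Omega$ be the set of nonnegative integer arrays with sum at most $q^{k+1}$. Each count is at most $H\doteq2qm^2$, so $e^{\xi_{v,\ell}/H}\le1+2\xi_{v,\ell}/H$. For large $q$, conditional independence and \eqref{eq:params} give
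\[
\rho_b(\Omega^{\sf c})\le\exp\Big(\frac{2C(k+1)q^k-q^{k+1}}{H}\Big)\le\exp\Big(-\frac{q^k}{4m^2}\Big)\le e^{-qD'/4}.
\]
Every polynomial $p$ of degree less than $D'$ satisfies Newton's formula
\[
p(\xi)=\sum_{|\alpha|<D'}\binom\xi\alpha\sum_{y\le\alpha}(-1)^{|\alpha-y|}\binom\alpha y\,p(y),
\]
where $\alpha$ and $y$ range over nonnegative integer arrays, and binomial coefficients are multiplied over coordinates. This expresses $p(\xi)$ through values of $p$ on $\Omega$, with coefficients that do not depend on $p$. Their absolute values sum to at most $\sum_{j<D'}\binom{|\xi|}j2^j\le(2|\xi|+1)^{D'}$, which is $q^{O(D')}$ on the support of $\rho_b$.

Apply this formula to each point mass of $\rho_1-\rho_0$ outside $\Omega$. We obtain a signed measure $\chi$ on $\Omega$ that has the same moments of degree less than $D'$ as $(\rho_1-\rho_0)|_{\Omega^{\sf c}}$. Its total variation is at most $2e^{-qD'/4}q^{O(D')}=O(1/q)$. The nonnegative measures $\rho_1|_\Omega+\chi^+$ and $\rho_0|_\Omega+\chi^-$ thus have the same moments of degree less than $D'$, and in particular the same mass. Normalize them to laws $\rho_1',\rho_0'$ on $\Omega$. Each $\rho_b'$ is within $O(1/q)$ of $\rho_b$ in total variation.

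\emph{Step 3: from counts to a table.} Draw $\xi\sim\rho_b'$. Form a list with $q^{k+1}$ slots, indexed by $\Zq^{k+1}$. Fill it with $\xi_{v,\ell}$ copies of each word $(\ell,v_1,\dots,v_k)$ and with blanks, in uniformly random order. Number the letters of a word from $0$ to $k$. Define a table of arity $k+3$ by
\[
B'(i,j,z)\doteq\ind{j\le k,\text{ and slot }i\text{ holds a word whose }j\text{th letter is }z}.
\]
Given $\xi$, the probability that $e$ specified slots have specified contents is a fixed multiple of a product of falling factorials in the counts and in $q^{k+1}-|\xi|$. It is a polynomial of degree at most $e$ in $\xi$. Each entry of $B'$ depends on one slot, so any fewer than $D'$ entries have the same joint law for $b=0$ and $b=1$. This is (a).

To obtain the new pattern, treat each old atom $(v_1,\dots,v_k)$ as follows. For each $\ell\in\{0,\dots,k\}$, introduce a fresh $(k+1)$-tuple of variables $i$, and include the atoms
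\[
(i,0,\ell),\quad(i,1,v_1),\quad\dots,\quad(i,k,v_k).
\]
For a given value of $v$, the fresh variables can satisfy all these atoms exactly when $B_\xi(v)=1$. So $B'$ contains the new pattern if and only if $B_\xi$ contains the old one. Steps 1 and 2 now give (b).

Finally, $(k,k)$ is achievable for every $k$: take any pattern, and let $\mu_b$ be the point mass at the constant table $b$. Start from any $k\ge11$ and iterate. The map $\gamma\mapsto(2\gamma+10)/3$ contracts toward $10$, so after finitely many steps $\gamma\le11$, while the arity has only grown. Property (a) persists when $\gamma$ is increased to $11$.
\end{proof}

\subsection{Proof of the Main Theorem and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:nfl}]
Fix $k>11$ such that $(k,11)$ is achievable and
\[
\frac{k/2+5}{k-11}\le\frac12+\delta .
\]
Let the corresponding pattern have $V_0$ variables and $J_0$ atoms. In this proof, constants may depend on $\delta$. Put $K\doteq\lfloor(d-2)/(1+6V_0)\rfloor$, which is at least a constant multiple of $d$ when $d\ge d_0$. For large constants $q_0$ and $C_3\ge2$, put
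\[
q\doteq\max\Big\{q_0,\ \big\lceil(C_3n/d)^{1/(k-11)}\big\rceil\Big\},\qquad\text{so that}\quad c_0Kq^{k-11}>2n .
\]

We use the construction of Section~\ref{sec:lower}. Each block has its own copy of the $V_0$ variables of the pattern. The vectors $O_{i,\sigma}$ are Boolean tables, with matching law $\mu_1$ and mismatching law $\mu_0$. Let $\beta\doteq1/(16J_0)$. For each block $i$ and each atom $\mathsf a$, evaluated at the local variables of that block, include the table
\[
F_{i,\mathsf a}\doteq\ind{u_*\ne0}\,\big(O_{i,\sigma_i(u)}(\mathsf a)-1+2\beta\big).
\]
It depends on at most $r=k+4$ variables, and we pad its scope to this length. There are $V=1+K+6KV_0\le d-1$ variables in all. Define $\epsilon\doteq\kappa\beta/3$. Since $\kappa=(24r^2q^{k/2+5})^{-1}$, the choice of $k$ and $q$ gives $\epsilon\ge c(d/n)^{1/2+\delta}$.

\emph{The data have the same law.} By Lemma~\ref{lem:encode}(iii), the probability of any dataset under $P_F^n$ is a polynomial of degree at most $2n$ in $F$. By Proposition~\ref{prop:template}(ii) with $D=q^{k-11}$, its expectation is the same for both types. The tasks are drawn independently, so $Z$ has the same law under both priors, for every $N$.

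\emph{The pooling biases differ.} Call block $i$ \emph{faulty} if $O_{i,s_i}$ does not contain the pattern or $O_{i,1-s_i}$ does. Given $s$, the blocks are faulty independently, each with probability at most $C/q$. Let $f$ be the fraction of faulty blocks in a task. Note that $0\le M(F)\le2\beta$ always.

For type $1$, choose $u_*=1$ and $\sigma(u)=s$, and satisfy all the atoms in each block that is not faulty. This gives $M(F)\ge2\beta-f$. For large $q_0$, Markov's inequality shows that the average of $f$ over the random tasks is at most $\beta$ with probability at least $0.99$. On this event, $\Delta\ge\kappa\beta\lfloor N/2\rfloor/N\ge\epsilon$.

For type $0$, every $u$ has $\sigma_i(u)\ne s_i$ in at least a quarter of the blocks. Each such block misses an atom unless it is faulty. If $f\le1/8$, then every $u$ with $u_*\ne0$ has value at most $2\beta-1/(8J_0)=0$, so $M(F)=0$. For large $q_0$,
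\[
\PP\big(M(F)>0\big)\le\PP(f>1/8)\le2^{6K}(C/q)^{3K/4}\le\frac{q^{-K/2}}{600}\le\frac\tau{600}.
\]
The last step holds for small enough $c$, because $q\ge(2n/d)^{1/k}$ and $K$ is at least a constant multiple of $d$. By Markov's inequality, with probability at least $0.99$, at most $\tau N/6$ tasks have $M(F)>0$. On this event, Proposition~\ref{prop:template}(i) shows that $h_{e_0}$ is optimal for all the other tasks, and that $\Delta\le2\beta\kappa\tau/6=\tau\epsilon$. Finally, increase $d_0$ if necessary so that $d_0\ge1/c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
We have $\tau\le1/2$, since $cd\ge1$. For (i), the event $\hat\Delta\ge3\epsilon/4$ has the same probability under both priors. If this probability is at least $1/2$, use the first prior, and otherwise use the second. For (ii), under the second prior we have $\hat U\ge\bE(\hat h)\ge\Delta\ge\epsilon$ with probability at least $0.89$. So under the first prior, $\hat U\ge\epsilon$ and $\Delta\le\tau\epsilon$ hold together with probability at least $0.88$. In both parts, averaging over the prior yields the required $\Pi$.
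\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:meta}]
In environment $b$, draw a random task $P_F$ of type $b$ as in the proof of Theorem~\ref{thm:nfl}. Extend each example $(X,Y)$ to $((X,X'),Y)$. Here $X'=-Ye_0$ with probability $R_0-\kappa\beta\in(0,1/6)$, and $X'=Ye_0$ otherwise, independently across examples. The two environments generate identically distributed data.

A linear classifier applied to $X'$ predicts the sign of its first coordinate, or the opposite sign, or the constant $+1$. The last two have risk at least $2/3$. Hence $\mathcal R(\phi_2)=R_0-\kappa\beta$. On the other hand, $\mathcal R(\phi_1)=R_0-\kappa\,\EE M(F)$. The preceding estimates give $\EE M(F)\le\beta/2$ for type $0$, and $\EE M(F)\ge2\beta-C/q\ge3\beta/2$ for type $1$. So $\phi_2$ is better in environment $0$ and $\phi_1$ is better in environment $1$, each by at least $\kappa\beta/2\ge\epsilon$. Any rule makes the wrong choice with probability at least $1/2$ in one of the two.
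\end{proof}

\end{document}
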